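\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dec}{Dec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Purification of One-Hidden-Layer Convolutional Neural Networks: A Short Proof of the Recovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights of an overparameterized convolutional neural network (CNN) are redundant enough to be restored by $\ell_1$ regression after some of them have been corrupted. Lu, Huang and Wang gave recovery guarantees of this kind for one-hidden-layer ReLU networks with non-overlapping patches. We give a short proof of these guarantees. A single concentration lemma handles the design matrices of both layers, and monotonicity of the ReLU controls training without kernel approximations or estimates on activation patterns. The proof needs less width, tolerates a constant fraction of corrupted weights, and gives a smaller error. One hypothesis of the original statement needs a correction: when there are many more patches than samples, its output-layer error bound is false for the stated step sizes. We determine, up to an absolute constant, the step sizes for which that bound holds.
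\end{abstract}

\section{Introduction}

Gradient descent moves the weights of a wide network within, or close to, a low-dimensional subspace determined by the data. Gao and Lafferty \cite{GL} observed that this subspace acts as an error-correcting code, and used it to repair corrupted fully connected networks. Lu, Huang and Wang \cite{LHW} extended the method to CNNs with $p$ filters, trained with step size $\gamma$ on $n$ inputs, each made of $m$ patches of dimension $k$. Every weight is corrupted with probability $\epsilon$. Their main results assume that
\begin{equation}\label{eq:old}
\frac{mn\log(mn)}{k},\quad \frac{\log p}{k},\quad \frac{(mn)^3\log^4p}{p},\quad \epsilon\sqrt{mn},\quad mn\gamma
\end{equation}
are sufficiently small. Theorem~2 of \cite{LHW} states that, with high probability, the hidden layer is recovered exactly and the output layer with mean squared error $O((mn)^3\log p/p)$. Theorem~3 of \cite{LHW} states that both layers are recovered exactly if the output layer was retrained with the hidden layer frozen.

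The proof in \cite{LHW}, which follows \cite{GL}, has three long parts. Robust regression is analyzed by an empirical process bound. The output design matrix is bounded below using a three-case analysis, a normal approximation and two uniform deviation estimates. Training is controlled by expanding two kernel matrices and counting the activations that change sign.

Our replacements draw on earlier ideas. Concentration and a net produce subspaces on which the $\ell_1$ and $\ell_2$ norms are comparable \cite{FLM}; see \cite{MRSS} for a version with subgaussian rows. Such subspaces are known to admit $\ell_1$ decoding \cite{KT,GLW}. Nguyen \cite{Ng} proved convergence of gradient descent while following only the feature matrix of the last hidden layer. His theorem requires the output update to dominate the hidden update, whereas here the two have the same order. We bridge this gap using near-orthogonality of the patches, a property exploited for gradient flow in \cite{DPB}.

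This paper makes the following contributions.
\begin{itemize}
\item The lower bound on the ReLU features comes from the elementary identity $\psi(u)-\psi(-u)=u$. One lemma then covers both layers.
\item Since the ReLU is monotone, a hidden-layer step cannot appreciably increase the residual, whichever activations change sign. This reduces the analysis of training to a short deterministic induction.
\item It suffices that $(mn)^2\log p/p$ and $\epsilon$ be small, and the error improves to $O((mn\log p/p)^2)$.
\item Both exact recovery statements of \cite{LHW} are proved under \eqref{eq:old}. The error bound is proved for $m^2\gamma\le1/49$, which follows from \eqref{eq:old} when $m=O(n)$. Under \eqref{eq:old} alone it is false: we give counterexamples with $m^2\gamma\ge20$.
\end{itemize}

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:theory} contains the whole proof for $m^2\gamma\le1/49$. Section~\ref{sec:step} treats larger steps, and Section~\ref{sec:end} concludes. The appendix serves only to verify the counterexample.

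\section{Problem Formulation}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The restriction of a vector $u$ to a set $S$ of coordinates is $u_S$. Throughout, $N=mn$.

\subsection{CNN model}

The inputs $x_1,\dots,x_n\sim\mathcal N(0,I_{mk})$ are independent, and the labels satisfy $|y_s|\le1$. Let $P_ax\in\R^k$ be the $a$-th of the $m$ disjoint patches of $x$. The network with filters $W=[W_1,\dots,W_p]\in\R^{k\times p}$ and output weights $\beta\in\R^p$ is
\[
f(x)=\frac1{\sqrt p}\sum_{j=1}^p\sum_{a=1}^m\beta_j\,\psi(W_j^TP_ax),\qquad \psi(u)=\max(u,0).
\]
The function $\psi$ acts entrywise on matrices, and $\psi'(0)$ is any fixed number in $[0,1]$.

\subsection{Corrupted model}

In place of the trained weights $(\widehat W,\widehat\beta)$ we observe $\Theta_j=\widehat W_j+z_{W_j}$ and $\eta=\widehat\beta+z_\beta$. Each coordinate is selected for corruption with probability $\epsilon$, independently of the other coordinates, the data and the initialization. The noise is arbitrary on the selected coordinates and zero elsewhere.

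\section{The Purification Algorithm}\label{sec:alg}

\subsection{CNN model training}

As in \cite{LHW}, draw $W_j(0)\sim\mathcal N(0,I_k/k)$ and $\beta_j(0)\sim\mathcal N(0,1)$ independently of each other and of the data. With the loss $\mathcal L(\beta,W)=\frac1{2n}\sum_s(f(x_s)-y_s)^2$, iterate
\[
\beta(t+1)=\beta(t)-\gamma\nabla_\beta\mathcal L(\beta(t),W(t)),\qquad
W(t+1)=W(t)-\frac\gamma k\nabla_W\mathcal L(\beta(t+1),W(t)).
\]
After any number $T$ of steps, set $\widehat W=W(T)$. In \emph{joint training}, $\widehat\beta=\beta(T)$. In \emph{two-stage training}, $\widehat\beta$ is obtained by gradient descent on $\mathcal L(\cdot,\widehat W)$ started at zero.

\subsection{Robust recovery}

The hidden design matrix $A\in\R^{k\times N}$ has the patches $P_ax_s$ as its columns, indexed by $i=(a,s)$. Its entries are independent standard Gaussians. The output design matrix $A_\beta(W)\in\R^{p\times n}$ has entries $\sum_a\psi(W_j^TP_ax_s)$. For a matrix $B$, let $\Dec_B(w)$ be any point of $\ran B$ nearest to $w$ in the $\ell_1$ norm. The purified weights are
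\[
\widetilde W_j=W_j(0)+\Dec_A(\Theta_j-W_j(0)),\qquad
\widetilde\beta=\beta(0)+\Dec_{A_\beta(\widetilde W)}(\eta-\beta(0)).
\]
For two-stage training, $\beta(0)$ is replaced by $0$ in the last formula. For joint training, the proof in \cite{LHW} uses $A_\beta(W(0))$ in place of $A_\beta(\widetilde W)$. Our results cover both choices.

\subsection{Design matrices along the trajectory}

Define $J\in\R^{N\times n}$ by $(Jv)_{(a,s)}=v_s/\sqrt m$, so that $J^TJ=I$. Put
\[
\tau=\frac{\gamma m}{n},\quad \Sigma=\frac{A^TA}{k},\quad b_t=\frac{\beta(t)}{\sqrt p},\quad U_t=\frac{W(t)^TA}{\sqrt p},\quad F_t=\psi(U_t)J=\frac{A_\beta(W(t))}{\sqrt{mp}}.
\]
The rescaled residuals before and after the output update are
\[
r_t=F_t^Tb_t-y/\sqrt{mp},\qquad r_t'=F_t^Tb_{t+1}-y/\sqrt{mp}.
\]
Then $\mathcal L(\beta(t),W(t))=\frac{mp}{2n}\|r_t\|^2$. With $D_t=\psi'(U_t)\circ\big(b_{t+1}(Jr_t')^T\big)$, the chain rule gives
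\begin{align}
b_{t+1}&=b_t-\tau F_tr_t, & r_t'&=(I-\tau F_t^TF_t)r_t,\label{eq:out}\\
W(t+1)&=W(t)-\frac{\tau\sqrt p}{k}AD_t^T, & U_{t+1}&=U_t-\tau D_t\Sigma.\label{eq:hid}
\end{align}

\section{Theoretical Recovery Guarantee}\label{sec:theory}

We assume that $p\ge3$ and that, for a sufficiently small absolute constant $c>0$,
\begin{equation}\label{eq:hyp}
\max\Big\{\frac Nk,\ \frac{\log p}{k},\ \frac{N^2\log p}{p},\ \epsilon\Big\}\le c.
\end{equation}
This is weaker than smallness of the first four quantities in \eqref{eq:old}. Besides Hoeffding's inequality, we use three textbook facts.
\begin{itemize}
\item If $g$ is a standard Gaussian vector and $h$ is $L$-Lipschitz, then $\operatorname{Var}h(g)\le L^2$ and $\mathbb P(h(g)-\E h(g)\ge u)\le e^{-u^2/(2L^2)}$ for $u\ge0$ \cite{BLM}.
\item With probability at least $1-2e^{-u^2/2}$, all singular values of $A$ are within $\sqrt N+u$ of $\sqrt k$ \cite{DS}.
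\item The unit sphere of a $q$-dimensional normed space has a $\delta$-net of at most $(1+2/\delta)^q$ points, by comparing volumes.
\end{itemize}

Call a matrix $B$ with $M$ rows \emph{spread} if $\sqrt M\|u\|\le28\|u\|_1$ for all $u\in\ran B$. Call $z\in\R^M$ \emph{sparse} if it has at most $M/112^2$ nonzero entries. The first lemma is the standard decoding argument \cite{KT,GLW}.

\begin{lemma}\label{lem:dec}
If $B$ is spread and $z$ is sparse, then $\|\Dec_B(w+z)-w\|\le113\dist(w,\ran B)$ for every $w\in\R^M$.
\end{lemma}

\begin{proof}
Let $w_0$ be the orthogonal projection of $w$ onto $\ran B$. Put $h=w-w_0$ and $u=\Dec_B(w+z)-w_0$, and let $S$ be the support of $z$. The triangle inequality gives
\begin{equation}\label{eq:tri}
\|z-u\|_1\ge\|z\|_1+\|u\|_1-2\|u_S\|_1,
\end{equation}
and $\|u_S\|_1\le\sqrt{|S|}\,\|u\|\le\|u\|_1/4$. Minimality gives $\|h+z-u\|_1\le\|h+z\|_1$, so $\|z-u\|_1\le\|z\|_1+2\|h\|_1$. Hence $\|u\|_1\le4\|h\|_1\le4\sqrt M\|h\|$. Thus $\|u\|\le112\|h\|$ and $\|u-h\|\le113\|h\|$.
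\end{proof}

Spread matrices come from the net argument of \cite{FLM}. We take the net in a norm adapted to the rows, so that the large mean of the ReLU features costs nothing.

\begin{lemma}\label{lem:net}
Let $g,g_1,\dots,g_M$ be independent standard Gaussian vectors, and let $\phi$ be a map with values in $\R^q$. Suppose that $\mu(v)=\E|\langle\phi(g),v\rangle|$ is a norm, and that $\langle\phi(\cdot),v\rangle$ is $4\mu(v)$-Lipschitz for each $v$. Let $B$ have rows $\phi(g_i)^T/\sqrt M$. With probability at least $1-2\cdot49^qe^{-M/512}$,
\[
\tfrac12\mu(v)\le\|Bv\|_1/\sqrt M\le\|Bv\|\le6\mu(v)\qquad\text{for all }v\in\R^q.
\]
\end{lemma}

\begin{proof}
Fix $v$ with $\mu(v)=1$. Both $\|Bv\|_1/\sqrt M$ and $\|Bv\|$ are $(4/\sqrt M)$-Lipschitz functions of $(g_1,\dots,g_M)$. The first has mean $1$. By the variance bound, $\E\|Bv\|^2=\E\langle\phi(g),v\rangle^2\le1+16$. So $\|Bv\|_1/\sqrt M\ge3/4$ and $\|Bv\|\le5$, except with probability $2e^{-M/512}$.

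Take a union bound over a $(1/24)$-net of $\{\mu=1\}$ in the norm $\mu$. Then $K=\max_{\mu(v)=1}\|Bv\|$ satisfies $K\le5+K/24$, so $K\le6$. Consequently $\|Bv\|_1/\sqrt M\ge3/4-6/24=1/2$ whenever $\mu(v)=1$.
\end{proof}

\begin{lemma}\label{lem:design}
Under \eqref{eq:hyp}, the following hold together with probability at least $1-3/p$.
\begin{enumerate}
\item[(a)] $A$ is spread and $\|\Sigma-I\|\le10^{-4}$.
\item[(b)] Every $F$ with $\|F-F_0\|\le1/12$ is spread and has all its singular values in $[1/12,\,7\sqrt N]$.
\item[(c)] $\|b_0\|\le2$ and $\|r_0\|\le\rho:=15\sqrt{N\log p/p}$.
\item[(d)] The vectors $z_{W_1},\dots,z_{W_p},z_\beta$ are sparse.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:net} with $\phi(g)=g$, for which $\mu(v)=\sqrt{2/\pi}\|v\|$ and $B=A/\sqrt k$. The estimate on $\Sigma$ follows from the singular value bound.

(b) Condition on an $A$ satisfying (a). Take $\phi(g)=J^T\psi(A^Tg/\sqrt k)$ and $g_j=\sqrt kW_j(0)$, so that $B=F_0$. Since $\psi(u)-\psi(-u)=u$ and $g$ is symmetric,
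\[
\mu(v)\ge\tfrac12\E|\langle\phi(g)-\phi(-g),v\rangle|=\frac{\E|\langle g,AJv\rangle|}{2\sqrt k}=\frac{\|AJv\|}{\sqrt{2\pi k}}\ge\frac{\|v\|}3.
\]
The Lipschitz constant of $\langle\phi(\cdot),v\rangle$ is at most $\|\Sigma\|^{1/2}\|v\|\le4\mu(v)$, so Lemma~\ref{lem:net} applies. If $\|F-F_0\|\le1/12$, then $\|(F-F_0)v\|\le\mu(v)/4$, and therefore
\begin{equation}\label{eq:F}
\tfrac14\mu(v)\le\|Fv\|_1/\sqrt p\le\|Fv\|\le7\mu(v).
\end{equation}
Each entry of $\psi(A^Tg/\sqrt k)$ has mean at most $1$, so $\mu(v)\le\|Jv\|_1=\sqrt m\|v\|_1\le\sqrt N\|v\|$. This proves (b).

(c) Concentration gives $\|b_0\|\le2$ except with probability $e^{-p/2}$. By \eqref{eq:F}, the columns of $F_0$ have norm at most $7\sqrt m$. Given $F_0$, each entry of $F_0^Tb_0$ is thus a centered Gaussian of variance at most $49m/p$. All $n$ entries are at most $14\sqrt{m\log p/p}$ in absolute value, except with probability $2n/p^2\le2/p$. Now use $\|y\|\le\sqrt n$.

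(d) This follows from Hoeffding's inequality and a union bound.

Apart from the term $2/p$, the failure probabilities sum to $O(pe^{-c'k}+e^{-c'p})$ for an absolute $c'>0$. This is at most $1/p$ when $c$ is small.
\end{proof}

The rest of this section is deterministic. We first show that training barely moves the features.

\begin{theorem}\label{thm:train}
Assume \eqref{eq:hyp} and $m^2\gamma\le1/49$. On the event of Lemma~\ref{lem:design}, for all $t\ge0$,
\begin{equation}\label{eq:path}
\tau\sum_{l\le t}\|r_l\|\le288\rho,\qquad \max_{l\le t}\|F_l-F_0\|\le1728\rho\le\frac1{12}.
\end{equation}
\end{theorem}

\begin{proof}
Consider one hidden-layer step. Since $\psi$ is nondecreasing and $1$-Lipschitz, \eqref{eq:hid} gives
\[
\psi(U_{t+1})-\psi(U_t)=-\tau\Lambda\circ(D_t\Sigma),
\]
where the entries of $\Lambda$ are difference quotients of $\psi$ and lie in $[0,1]$ (read $0/0$ as $1$). Insert this into $r_{t+1}-r_t'=(F_{t+1}-F_t)^Tb_{t+1}$ and split $\Sigma=I+(\Sigma-I)$. The $i$-th entry of $(\Lambda\circ D_t)^Tb_{t+1}$ is $d_i(Jr_t')_i$, where
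\begin{equation}\label{eq:d}
d_i=\sum_{j=1}^p\Lambda_{ji}\,\psi'((U_t)_{ji})\,(b_{t+1})_j^2\in[0,\|b_{t+1}\|^2].
\end{equation}
Since $\|D_t\|_F\le\|b_{t+1}\|\|r_t'\|$, we obtain, for any step size,
\begin{align}
\big\|r_{t+1}-(I-\tau J^T\diag(d)J)r_t'\big\|&\le\tau\|\Sigma-I\|\,\|b_{t+1}\|^2\|r_t'\|,\label{eq:key}\\
\|F_{t+1}-F_t\|\le\|U_{t+1}-U_t\|_F&\le\tau\|\Sigma\|\,\|b_{t+1}\|\,\|r_t'\|.\label{eq:move}
\end{align}

We now prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\|r_{t+1}\|\le(1-\tau/288)\|r_t\|,\qquad \|F_{t+1}-F_t\|\le6\tau\|r_t\|.
\end{equation}
Suppose this holds at all times before $t$. Summing gives \eqref{eq:path} at time $t$, because $\sqrt N\rho\le15\sqrt c$ is small. So Lemma~\ref{lem:design}(b) applies to $F_0,\dots,F_t$, and \eqref{eq:out} gives $\|b_{t+1}\|\le2+7\sqrt N\cdot288\rho\le3$.

As $\tau N=m^2\gamma\le1/49$, the eigenvalues of $\tau F_t^TF_t$ lie in $[\tau/144,1]$, and those of $\tau J^T\diag(d)J$ lie in $[0,1]$. Hence \eqref{eq:out} and \eqref{eq:key} give
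\[
\|r_t'\|\le(1-\tau/144)\|r_t\|,\qquad \|r_{t+1}\|\le(1+9\cdot10^{-4}\tau)\|r_t'\|.
\]
These inequalities and \eqref{eq:move} imply \eqref{eq:ind} at time $t$.
\end{proof}

The output step supplies all of the contraction, so the only lower bound needed on $d_i$ is zero. This is why activation patterns never enter. Theorem~\ref{thm:train} takes the place of Theorem~1 of \cite{LHW}, whose bounds on individual neurons are not needed. The two main theorems follow.

\begin{theorem}[Joint training]\label{thm:joint}
Assume \eqref{eq:hyp}. With probability at least $1-3/p$, for every $T$ and $\gamma$ we have $\widetilde W=W(T)$, and if $m^2\gamma\le1/49$ we also have
\[
\frac1p\|\widetilde\beta-\beta(T)\|^2\le C\Big(\frac{mn\log p}{p}\Big)^2\le C\,\frac{(mn)^3\log p}{p},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:design}. By \eqref{eq:hid}, $W_j(T)-W_j(0)\in\ran A$ for every $j$. Lemma~\ref{lem:dec} gives $\widetilde W=W(T)$.

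Up to scaling, the output design matrix is therefore $F=F_T$, or $F=F_0$ for the other choice. Both are spread by \eqref{eq:path} and Lemma~\ref{lem:design}(b). By \eqref{eq:out},
\begin{equation}\label{eq:R}
b_T-b_0\in R+\ran F,\qquad\text{where } R=\tau\sum_{t<T}(F-F_t)r_t.
\end{equation}
By \eqref{eq:path}, $\|R\|\le2\cdot1728\cdot288\,\rho^2$. Lemma~\ref{lem:dec} gives $\|\widetilde\beta-\beta(T)\|/\sqrt p\le113\|R\|$, as required.
\end{proof}

\begin{theorem}[Two-stage training]\label{thm:two}
Assume \eqref{eq:hyp} and $m^2\gamma\le1/49$. With probability at least $1-3/p$, for every $T$ we have $\widetilde W=\widehat W$ and $\widetilde\beta=\widehat\beta$.
\end{theorem}

\begin{proof}
As above, $\widetilde W=\widehat W$ and $F_T$ is spread. Every gradient of $\mathcal L(\cdot,\widehat W)$ lies in $\ran F_T$, and hence so does $\widehat\beta$. Apply Lemma~\ref{lem:dec}.
\end{proof}

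Only sparsity of the noise was used. Both theorems therefore remain true if an adversary who sees the trained network chooses the sparse vectors $z_{W_j}$ and $z_\beta$.

\section{Larger Step Sizes}\label{sec:step}

If $m\le n$, then $m^2\gamma\le mn\gamma$, and Theorems~\ref{thm:joint} and~\ref{thm:two} contain Theorems~2 and~3 of \cite{LHW}. The same is true if $m$ is bounded, or if the thresholds in \eqref{eq:old} may depend on $m$. For $m>n$, exact recovery needs no control of training at all.

\begin{proposition}\label{prop:any}
Assume \eqref{eq:hyp}, and fix any $\gamma$ and $T$. After two-stage training, $\widetilde W=\widehat W$ and $\widetilde\beta=\widehat\beta$ with probability at least $1-3/p-2\epsilon n$.
\end{proposition}

\begin{proof}
The hidden layer is covered by Theorem~\ref{thm:joint}. The space $V=\ran F_T$ contains $\widehat\beta$ and is independent of the set $S$ of corrupted output coordinates. By Auerbach's lemma (see \cite{MM} for its use in $\ell_1$ regression), $V$ has a basis $(u^l)$ with $\|u^l\|_1=1$ in which the coefficients of any $u\in V$ are at most $\|u\|_1$ in absolute value. Thus $\|u_S\|_1\le Z\|u\|_1$, where $Z=\sum_l\|u^l_S\|_1$ has mean at most $\epsilon n$. Except with probability $2\epsilon n$ we have $Z<1/2$. Then \eqref{eq:tri} gives $\|z_\beta-u\|_1>\|z_\beta\|_1$ for all nonzero $u\in V$, so $\widehat\beta$ is the unique minimizer.
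\end{proof}

For $m>n$ we have $\epsilon n\le\epsilon\sqrt{mn}$, so the failure probability tends to zero with the quantities in \eqref{eq:old}. This completes the proof of Theorem~3 of \cite{LHW} for all $m$ and $n$. In contrast, the error bound for joint training does not survive large steps.

\begin{proposition}\label{prop:false}
Fix $m,n,\gamma$ with $m\gamma\le n$ and $m^2\gamma\ge20$. Let $y=0$, $\epsilon\le c$ and $k=p\to\infty$. There is a deterministic $T=T(p)$ such that joint training, with either choice of output design matrix, gives $\frac1p\|\widetilde\beta-\beta(T)\|^2\ge p^{-1/2}$ with probability tending to one.
\end{proposition}

Taking $\gamma=20/m^2$, $\epsilon=0$, $m/n$ large and then $p$ large makes every quantity in \eqref{eq:old} arbitrarily small. So the error bound of \cite{LHW} does not hold with absolute thresholds in \eqref{eq:old}, and our condition on $m^2\gamma$ is sharp up to its constant. The reason is that summing $m$ nonnegative features gives the loss a curvature of order $m^2$.

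We have used the loss as it is defined in \cite{LHW}. The gradient calculations there omit its factor $1/n$. For that convention, replace $\gamma$ by $n\gamma$ in our theorems and propositions. The step condition in Theorems~\ref{thm:train}--\ref{thm:two} becomes $m^2n\gamma\le1/49$, which is again sharp up to its constant for the error bound.

\section{Conclusion}\label{sec:end}

Purification of a one-hidden-layer CNN rests on two properties: the design matrices are spread, and training changes them little. The first follows from Gaussian concentration and the linear odd part of the ReLU. The second follows from its monotonicity. We have not optimized the constants, and the tolerated corruption rate is far below the rates observed in the experiments of \cite{LHW}.

\appendix[Proof of Proposition~\ref{prop:false}]

We follow the residual while it grows geometrically, as in the catapult mechanism of \cite{Cat}, and stop before the linearization breaks down. Here $\tau\le1$ and $\tau N\ge20$. Limits and the symbols $O$ and $o$ are in probability, uniformly in the time indices, and may depend on $m,n,\gamma$.

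\emph{Initialization.} We have $\Sigma\to I$ and $\|b_0\|\to1$. Given $A$, the rows of $\sqrt pU_0$ are independent $\mathcal N(0,\Sigma)$ vectors. With $\mathbf e=(1,\dots,1)^T/\sqrt n$, Chebyshev's inequality gives
\[
F_0^TF_0\to G=\frac N{2\pi}\mathbf e\mathbf e^T+\Big(\frac12-\frac1{2\pi}\Big)I.
\]
Hence $\sqrt p\,r_0$ converges in law to $\mathcal N(0,G)$. Let $\kappa\ge N/(2\pi)$ be the eigenvalue of $G$ on $\mathbf e$.

\emph{Linearization.} Call $t$ \emph{early} if $\sum_{l\le t}\|r_l\|\le p^{-1/12}$. For early $t$, induction with \eqref{eq:out} and \eqref{eq:move} shows that $\|b_l-b_0\|+\|U_l-U_0\|_F=O(p^{-1/12})$ for $l\le t+1$, and that $\|F_{t+1}-F_t\|=O(\|r_t\|)$.

Fix a column $i$. Only $o(p)$ indices $j$ have $\sqrt p|(U_0)_{ji}|\le p^{-1/24}$. Only $O(p^{11/12})$ have $\sqrt p|(U_l-U_0)_{ji}|\ge p^{-1/24}$ for some $l\in\{t,t+1\}$. For every other $j$, the factor $\Lambda_{ji}\psi'((U_t)_{ji})$ in \eqref{eq:d} is the indicator of $(U_0)_{ji}>0$. Since $\sum_j(b_0)_j^4=O(1/p)$, the Cauchy--Schwarz inequality shows that the exceptional indices contribute $o(1)$. Thus $d_i=\sum_{j:(U_0)_{ji}>0}(b_0)_j^2+o(1)=1/2+o(1)$. Now \eqref{eq:out} and \eqref{eq:key} yield, for early $t$,
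\begin{align}
r_{t+1}&=(1-\tau/2)(I-\tau G)r_t+o(\|r_t\|),\label{eq:lin}\\
(F_{t+1}-F_t)^Tb_0&=r_{t+1}-r_t'+o(\|r_t\|)=-\tfrac\tau2(I-\tau G)r_t+o(\|r_t\|).\label{eq:drift}
\end{align}

\emph{Growth.} The matrix in \eqref{eq:lin} has eigenvalue $\lambda=(1-\tau/2)(1-\tau\kappa)<-1$ on $\mathbf e$, and norm at most $1$ on $\mathbf e^\perp$. Put $\alpha_t=\langle r_t,\mathbf e\rangle$ and $\theta_t=\|r_t-\alpha_t\mathbf e\|/|\alpha_t|$. Then $|\alpha_0|=p^{-1/2+o(1)}$ and $\theta_0=O(1)$. By induction, for early $t$,
\[
\theta_t\le\theta_0+1,\qquad \alpha_{t+1}=(\lambda+o(1))\alpha_t,\qquad \theta_{t+1}\le\theta_t/|\lambda|+o(1).
\]
Set $T=\lfloor\frac25\log p/\log|\lambda|\rfloor$. If $t<T$ is early, then $\sum_{l\le t+1}\|r_l\|\le p^{-1/10+o(1)}$, so $t+1$ is early too. With probability tending to one, all $t\le T$ are therefore early. It follows that $|\alpha_T|=p^{-1/10+o(1)}$ and that $r_{T-\nu}/\alpha_T\to\lambda^{-\nu}\mathbf e$ for each fixed $\nu$. Moreover, $\|r_{T-\nu}\|/|\alpha_T|=O(|\lambda|^{-\nu/2})$ uniformly in $\nu\le T$, which justifies taking limits term by term below.

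\emph{Distance from the design space.} The vector $R$ in \eqref{eq:R} has norm $O(\alpha_T^2)$. Write $F-F_t$ as a telescoping sum and apply \eqref{eq:drift}. For $F=F_0$,
\[
\frac{\langle R,b_0\rangle}{\alpha_T^2}\to\frac{\tau^2(1-\tau\kappa)}2\sum_{1\le\nu<\nu'}\lambda^{-\nu-\nu'}=\frac{\tau^2(1-\tau\kappa)}{2(\lambda-1)(\lambda^2-1)}\ne0.
\]
For $F=F_T$, the sign is reversed and the sum runs over $1\le\nu\le\nu'$, which multiplies the limit by $-\lambda$.

In both cases $F^TF\to G$, which is invertible, and $F^Tb_0\to0$. So the component $w$ of $b_0$ orthogonal to $\ran F$ satisfies $\|w-b_0\|\to0$. With probability tending to one, $\widetilde W=W(T)$ by Theorem~\ref{thm:joint}, and then $\widetilde\beta-\beta(0)\in\ran F$. Consequently
\[
\frac{\|\widetilde\beta-\beta(T)\|}{\sqrt p}\ge\frac{|\langle R,w\rangle|}{\|w\|}=p^{-1/5+o(1)}.
\]
The square of the right side exceeds $p^{-1/2}$ with probability tending to one. \hfill$\square$

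\end{document}
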